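\documentclass[11pt]{article}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\Ah}{\widehat{\bm{A}}}
\newcommand{\Bb}{\bm{B}}
\newcommand{\Gb}{\bm{G}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Qb}{\bm{Q}}
\newcommand{\Tb}{\bm{T}}
\newcommand{\Xb}{\bm{X}}
\newcommand{\Yb}{\bm{Y}}
\newcommand{\Zb}{\bm{Z}}
\newcommand{\I}{\bm{I}}
\newcommand{\ab}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\xb}{\bm{x}}
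\newcommand{\zb}{\bm{z}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\taub}{\bm{\tau}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opn}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Memory--Sample Tradeoffs for One-Pass Diagonal Estimation\\ from Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the diagonal of a $d\times d$ positive semidefinite matrix $\Ab$ from $N$ samples $(\ub,\ub^\top\Ab\ub)$, where the directions $\ub$ are independent standard Gaussian vectors and each sample is read once.
The estimator of Ye and Chang reaches squared relative error $\varepsilon$ with $\cO(d^2/\varepsilon)$ samples and stores only $d$ numbers.
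We show that a large saving in samples must be paid for with memory.
For $\varepsilon\le 1/250$, every algorithm with $N\ge d$ samples and $M\ge d\log d$ bits of memory needs
$N=\Omega\big(\min\{d^2,\,d^3/(\varepsilon M)\}/\log^3 d\big)$, even when the quadratic forms are exact.
We also give a matching algorithm.
Thus, up to logarithmic factors, $d^3/(\varepsilon N)$ bits are necessary and sufficient for all $N$ between $d^{3/2}\varepsilon^{-1/2}$ and $d^2$, and for small constant $\varepsilon$ the estimator of Ye and Chang is optimal among one-pass algorithms with nearly linear memory.
\end{abstract}

\section{Introduction}

The diagonal of an implicitly given matrix is needed in electronic structure calculations and in the design of preconditioners, and it is usually estimated from matrix-vector products \citep{bekas}.
Zeroth-order optimization offers no such products, but three function values approximate a quadratic form of the Hessian.
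For this setting, \citet{ye} proposed the estimator
\begin{equation}\label{eq:yc}
\bm g=\frac1{2N}\sum_{t=1}^N \ub_t^\top\Ab\ub_t\cdot\big([\ub_t]^2-\bm 1_d\big),
\end{equation}
where the $\ub_t\sim\cN(\bm 0,\I_d)$ are independent and $[\ub]^2$ is the vector of squared entries.
Their Theorem~2 bounds the sample size that gives the norm-wise guarantee
\begin{equation}\label{eq:goal}
\norm{\bm g-\diag(\Ab)}^2\le\varepsilon\norm{\diag(\Ab)}^2 .
\end{equation}
The Frobenius norm of a positive semidefinite (PSD) matrix satisfies $\norm{\Ab}^2\le(\tr(\Ab))^2\le d\norm{\diag(\Ab)}^2$.
For such matrices their bound is $N=\cO(d^2/\varepsilon)$ at constant success probability.

In this paper, we ask how much better the same samples can be used.
If memory is free, Eq.~\eqref{eq:yc} is wasteful, since $d(d+1)/2$ samples already determine a symmetric matrix.
However, the reason to use zeroth-order methods on large models is that memory is scarce \citep{malladi}, and Eq.~\eqref{eq:yc} keeps only $d$ running sums.
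A fair comparison must count both samples and memory.

We show that the two resources are tied together.
Up to logarithmic factors, for $\varepsilon\le1/250$ the best one-pass algorithm for PSD matrices with $N$ Gaussian samples and $M$ bits has
\begin{equation}\label{eq:curve}
N\cdot M\approx \frac{d^3}{\varepsilon}
\qquad\text{whenever}\qquad \frac{d^{3/2}}{\sqrt\varepsilon}\lesssim N\lesssim d^2 .
\end{equation}
For constant $\varepsilon$, Eq.~\eqref{eq:yc} is one end of this curve.
Its sample size can be divided by any factor $k$ up to about $\sqrt d$, and doing so multiplies the memory by about $k$.

Our results keep the sampling scheme of Eq.~\eqref{eq:yc} and allow any one-pass processing of the samples.
Some restriction on the queries is unavoidable, because the $d$ coordinate vectors return the diagonal exactly.

\subsection{Literature Review}

Diagonal estimation from matrix-vector products is analyzed by \citet{bekas}, \citet{baston} and \citet{hallman}, and query lower bounds for that oracle appear in \citet{amsel} and \citet{liaw}.
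Subtracting a low-rank approximation to reduce variance is the idea behind Hutch++ \citep{meyer}, Diag++ \citep{baston} and XDiag \citep{epperly}.
Low-rank approximations can be computed from Gaussian quadratic forms by convex programs that access all samples \citep{chen,cai}.
Our algorithm uses the same variance reduction, and it finds the approximation by a streaming power method in the style of \citet{mitliagkas} and \citet{hardt}.
We know of no earlier memory lower bound for diagonal estimation from quadratic forms.

Memory--sample tradeoffs are known for sparse regression \citep{steinhardt}, for parities and other discrete problems \citep{raz,garg}, and for linear regression with little or no noise \citep{sharan,openaiA}.
Fisher information has been used for lower bounds under communication and memory constraints by \citet{barnes} and \citet{wu}.
In our problem, the target $\diag(\Ab)$ fits in memory.
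The memory is needed for a nuisance, namely a fixed low-rank part of $\Ab$ that acts as noise until it has been learned.

The closest work in technique is \citet{openaiB}, which uses posterior replicas to bound a conditional information of a message formed from exact Gaussian linear measurements.
That bound is the entropy of the message divided by $d$, plus a term of order $d$.
An additive term of order $d$ would give nothing here.
We need a bound of order $M/d$, up to logarithms, against an observer who knows the nuisance.
We obtain it by combining replicas with a Fourier estimate for quadratic forms.
The chain-rule step that we apply to the replicas is the pinning argument of \citet{montanari} and \citet{raghavendra}.
The Fourier estimate plays the role of the extractor property in \citet{garg}.

\subsection{Contributions}

All results concern one pass over independent Gaussian samples of a PSD matrix with trace of order $d$.
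\begin{enumerate}
\item We prove the lower bound $N=\Omega(\min\{d^2,d^3/(\varepsilon M)\}/\log^3d)$ for $\varepsilon\le1/250$, $N\ge d$ and $M\ge d\log d$ (Theorem~\ref{thm:lower}). It holds for exact answers and unlimited computation. This is our main result.
\item We give an algorithm with $\cO(d^2/(k\varepsilon)+dk\log^4d)$ samples and $\cO(dk\log^3d)$ bits, for $k\le d$ and $\varepsilon\ge1/d$ (Theorem~\ref{thm:upper}). Together, the two bounds prove Eq.~\eqref{eq:curve} (Theorem~\ref{thm:tight}).
\item We remove the term $d^2$ from the minimum when the answers carry Gaussian noise of relative size $d^{-1/2}$ (Theorem~\ref{thm:noisy}). With nearly linear memory, the factor $1/\varepsilon$ in the sample size of Eq.~\eqref{eq:yc} is then necessary as well.
\end{enumerate}

\subsection{Notation and Preliminaries}

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and Frobenius norms and $\opn{\cdot}$ for the spectral norm.
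The diagonal matrix with diagonal $\vb$ is $\Diag(\vb)$, and $\oplus$ forms block diagonal matrices.
A standard Gaussian matrix has independent $\cN(0,1)$ entries, and $\varphi$ is the $\cN(0,1)$ density.
Logarithms are natural, and $\MI(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information.
The letters $c,C$ denote positive absolute constants that may change from line to line.
Throughout, $d$ is larger than an absolute constant.

\paragraph{One-pass algorithms}
Let $\ub_1,\dots,\ub_N\sim\cN(\bm0,\I_d)$ be independent and let $y_t=\ub_t^\top\Ab\ub_t$.
An \emph{$(N,M)$-algorithm} has states $s_t\in\{0,1\}^M$, starts from a fixed state $s_0$, and computes
\[
s_t=\Gamma_t(s_{t-1},\ub_t,y_t,\omega),\qquad \bm g=\Gamma_{\rm out}(s_N,\omega).
\]
The maps are arbitrary measurable functions, and $\omega$ is free randomness independent of the samples.
The current sample is available exactly, but an old direction is available only through the state.
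In particular, it cannot be regenerated from a seed.

The algorithm is \emph{$\varepsilon$-accurate} if Eq.~\eqref{eq:goal} holds with probability at least $2/3$ for every symmetric PSD matrix $\Ab$ with $d/2\le\tr(\Ab)\le2d$.
The condition on the trace fixes a scale, which is needed once memory is counted in bits.
After rounding its running sums, Eq.~\eqref{eq:yc} is $\varepsilon$-accurate with $N=\cO(d^2/\varepsilon)$ and $M=\cO(d\log(d/\varepsilon))$.

\section{Stochastic Diagonal Estimation with Bounded Memory}

\subsection{Algorithm Description}

Suppose that a symmetric approximation $\Bb$ of $\Ab$ is stored.
From two consecutive samples $(\ub',y')$ and $(\ub,y)$ we form the difference of residuals
$\Delta=(y-\ub^\top\Bb\ub)-(y'-\ub'^\top\Bb\ub')$.
Taking a difference cancels the trace of $\Ab-\Bb$.
A batch of $n$ such pairs defines the symmetric matrix
\begin{equation}\label{eq:batch}
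\Ah=\Bb+\frac1{2n}\sum_{j=1}^n\Delta_j\big(\ub_j\ub_j^\top-\I_d\big).
\end{equation}
Its error depends only on the residual, as the next lemma shows. The proof is in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:batch}
If $\norm{\Ab-\Bb}\le\beta$, then $\EE\|\diag(\Ah-\Ab)\|^2\le Cd\beta^2/n$.
If also $d\log^3d\le n\le d^3$, then $\|\Ah-\Ab\|_{\rm op}\le C\beta\sqrt{d\log d/n}$ with probability at least $1-d^{-2}$.
\end{lemma}

The matrix $\Ah$ is never formed.
Its diagonal, and its product with a stored thin matrix, can be accumulated one sample at a time.
Algorithm~\ref{alg} uses such products in a power method.
Each stage halves our bound on $\norm{\Ab-\Bb}^2$, which makes the products in the next stage more accurate.

\begin{algorithm}[t]
\caption{One-Pass Diagonal Estimation with Deflation}\label{alg}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} a stream of samples, an accuracy $\varepsilon$, and a power of two $k\le d$
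\STATE Set $\Bb=\bm0$ and $L=\lceil4\log d\rceil$, and let $C_1$ be a large absolute constant
\FOR{$m=2,4,\dots,k$}
\STATE Let $\Ah_1,\dots,\Ah_{L+1}$ be given by Eq.~\eqref{eq:batch} on the next $L+1$ batches of $\lceil C_1dm\log^3d\rceil$ pairs
\STATE Draw a standard Gaussian $\Yb\in\RR^{d\times9mL}$, and update $\Yb\leftarrow\Ah_l\Yb$ for $l=1,\dots,L$
\STATE Let $\Qb$ be an orthonormal basis of the range of $\Yb$, and store $\Bb\leftarrow\Qb(\Qb^\top\Ah_{L+1}\Qb)\Qb^\top$ in factored form
\ENDFOR
\STATE {\bf Output:} $\diag(\Ah)$, with $\Ah$ given by Eq.~\eqref{eq:batch} on the next $\lceil C_1d^2/(k\varepsilon)\rceil$ pairs
\end{algorithmic}
\end{small}
\end{algorithm}

\subsection{Sample Complexity}

We begin with the lower bound, which applies to every one-pass algorithm.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/250$, $N\ge d$ and $M\ge d\log d$.
If an $\varepsilon$-accurate $(N,M)$-algorithm exists, then
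\begin{equation}\label{eq:lower}
N\ge\frac{c}{\log^3d}\cdot\min\left\{d^2,\ \frac{d^3}{\varepsilon M}\right\}.
\end{equation}
\end{theorem}

An algorithm may ignore samples and bits, so smaller values of $N$ and $M$ can be rounded up to $d$ and $d\log d$.
For $M=d\log^{\cO(1)}d$, Theorem~\ref{thm:lower} gives $N\ge d^2/\log^{\cO(1)}d$.
With nearly linear memory, a rough estimate of the diagonal therefore takes almost as many samples as exact recovery of the whole matrix takes with unlimited memory.

The next theorem shows that memory is the cause of this barrier.

\begin{theorem}\label{thm:upper}
Let $1/d\le\varepsilon<1$ and let $1\le k\le d$ be a power of two.
With each stored number rounded to $\cO(\log^2d)$ bits, Algorithm~\ref{alg} is an $\varepsilon$-accurate $(N,M)$-algorithm with
\begin{equation}\label{eq:upper}
N\le C\left(\frac{d^2}{k\varepsilon}+dk\log^4d\right)\qquad\text{and}\qquad M\le Cdk\log^3d .
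\end{equation}
\end{theorem}

For constant $\varepsilon$ and $k\approx\sqrt d$, both $N$ and $M$ are $d^{3/2}$ up to logarithmic factors.
Combining the two theorems gives the tradeoff in Eq.~\eqref{eq:curve}.

\begin{theorem}\label{thm:tight}
Let $0<\varepsilon\le1/250$ and $Cd^{3/2}\varepsilon^{-1/2}\log^2d\le N\le cd^2/\log^4d$.
The least $M$ for which an $\varepsilon$-accurate $(N,M)$-algorithm exists satisfies
\[
\frac{c}{\log^3d}\cdot\frac{d^3}{\varepsilon N}\le M\le C\log^3d\cdot\frac{d^3}{\varepsilon N}.
\]
\end{theorem}

\subsection{Noisy Oracle Version}

The term $d^2$ in Eq.~\eqref{eq:lower} enters at one point of the proof, where part of the matrix is used to imitate a small amount of independent noise.
If the oracle supplies this noise, the term disappears.
Since $\EE[\ub^\top\Ab\ub]$ is of order $d$, noise of variance $d$ has relative size $d^{-1/2}$.

\begin{theorem}\label{thm:noisy}
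Suppose that independent $\cN(0,d)$ noise is added to every answer $y_t$.
Let $0<\varepsilon\le1/250$, $N\ge d$ and $M\ge d\log d$.
Then every $\varepsilon$-accurate $(N,M)$-algorithm satisfies $NM\ge cd^3/(\varepsilon\log^3d)$.
\end{theorem}

This noise adds only $d^2/(2N)$ to the mean squared error of Eq.~\eqref{eq:yc}, so $N=\cO(d^2/\varepsilon)$ samples still suffice for that estimator.
Its product $NM$ is therefore within a factor $\cO(\log^3d\cdot\log(d/\varepsilon))$ of the optimum, for every $\varepsilon\le1/250$.

\section{Sample Complexity Analysis}

Our hard matrix contains a random block of rank $k\approx M/d$, which is too large to be stored accurately.
Let $r=\lfloor d/5\rfloor$, let $k$ be an integer with $5\log r\le k\le r$, and let $\Gb\in\RR^{r\times k}$ be standard Gaussian.
The block is $\Gb\Gb^\top/k$, and it contributes
\[
\Phi(\bb,\Gb)=\frac1k\big\|\Gb^\top\bb\big\|^2,\qquad\bb\sim\cN(\bm0,\I_r),
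\]
to each answer. This term has variance of order $r^2/k$.
We will show that it hides the rest of the matrix almost as well as independent noise of that variance.

The difficulty is that $\Gb$ is the same in all samples.
To make the samples independent we must condition on $\Gb$, and an observer who knows $\Gb$ can subtract $\Phi$ from any stored sample.
We have to show that no use of $M$ bits is much more helpful to this observer than storing about $M/d$ samples.

\subsection{Information in a Block of Samples}

We first consider a randomized message $\rho$ computed from one sample $(\bb,y)$.
If its density is at most $e^r$, then for nearly all $\Gb$ its law hardly changes when $y$ is shifted by much less than $1/\Lambda$, where
\[
\Lambda^2=C_0\,\frac{k\log r}{r^2}
\]
and $C_0$ is a large absolute constant. The proof is in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
Let $\nu$ be a probability measure and let $\kappa(\rho\mid\bb,y)\in[0,e^r]$ be measurable.
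Assume that $\int\kappa(\rho\mid\bb,y)\dd\nu(\rho)\le1$ for all $(\bb,y)\in\RR^r\times\RR$, and that $\kappa=0$ when $|y|>r^4$.
Define
\[
F_{\Gb}(\rho,t)=\EE_{\bb,\zeta}\big[\kappa\big(\rho\mid\bb,\ \Phi(\bb,\Gb)+t+\zeta\big)\big],
\]
where $\bb\sim\cN(\bm0,\I_r)$ and $\zeta\sim\cN(0,1)$ are independent.
Then, outside a set of matrices $\Gb$ of Gaussian measure at most $e^{-3rk}$, every $h\in\RR$ satisfies
\begin{equation}\label{eq:one}
\int\Big(\sqrt{F_{\Gb}(\rho,h)}-\sqrt{F_{\Gb}(\rho,-h)}\Big)^2\dd\nu(\rho)\le C\Lambda^2h^2+Cr^{-2}.
\end{equation}
\end{lemma}

Lemma~\ref{lem:one} cannot be applied to the memory state, which may have far more than $r$ bits.
In the next proof we replace the state by independent draws from a posterior distribution.
Their density depends only mildly on any one sample, and the replacement costs $\cO(M\log r/r)$ in information.

\begin{lemma}\label{lem:block}
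Let $M\le rk$, $n\le r$ and $\bm h\in\RR^n$.
Let $s$ be a random variable with at most $2^M$ values, which may depend on $\Gb$ in any way.
Let $\bb_j\sim\cN(\bm0,\I_r)$, $\zeta_j\sim\cN(0,1)$ and uniform signs $\tau_j$, for $j\le n$, be independent of each other and of $(\Gb,s)$.
Put
\[
y_j=\Phi(\bb_j,\Gb)+h_j\tau_j+\zeta_j,\qquad S_j=(\bb_j,y_j),\qquad S=(S_1,\dots,S_n).
\]
If $s'$ is a function of $(s,S)$ with at most $2^M$ values, then
\begin{equation}\label{eq:block}
\MI(\taub;s'\mid\Gb,s)\le Ck\log r\cdot\left(1+\frac{\norm{\bm h}^2}{r^2}\right).
\end{equation}
\end{lemma}

\begin{proof}
The left side is at most $r$, so we may assume $\norm{\bm h}^2\le r^3$.
Then $\EE|y_j|\le2r^{3/2}$, and hence
\begin{equation}\label{eq:range}
\PP\{|y_j|>r^4\}\le2r^{-5/2}.
\end{equation}

\emph{Step 1: replacing the state by replicas.}
Let $K=\lfloor r/(6\log r)\rfloor$ and $V_1=(\Gb,\taub)$.
Given $(s,S)$, draw $V_2,\dots,V_K$ from the conditional law of $V_1$, independently of each other and of $V_1$.
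The chain rule gives
\[
\sum_{i=1}^K\MI(V_i;s'\mid s,V_1,\dots,V_{i-1})=\MI(V_1,\dots,V_K;s'\mid s)\le M,
\]
so the term with some index $i$ is at most $M/K$.
Fix this $i$ and put $R=(V_2,\dots,V_i)$.
Permuting $V_1,\dots,V_K$ does not change their joint law with $(s,s')$. Therefore $\MI(V_1;s'\mid s,R)\le M/K$, and
\begin{equation}\label{eq:pin}
\MI(\taub;s'\mid\Gb,s)\le\MI(\taub;R\mid\Gb,s)+\MI(\taub;s'\mid\Gb,s,R)\le\MI(\taub;R\mid\Gb,s)+7k\log r .
\end{equation}

\emph{Step 2: reduction to one sample.}
Let $W_j=(s,(S_l)_{l\ne j})$.
The sign $\tau_j$ is independent of $(\Gb,W_j,\taub_{<j})$, and the law of $(\tau_j,R)$ given these variables does not depend on $\taub_{<j}$. Thus
\begin{equation}\label{eq:single}
\MI(\taub;R\mid\Gb,s)=\sum_{j=1}^n\MI(\tau_j;R\mid\Gb,s,\taub_{<j})\le\sum_{j=1}^n\MI(\tau_j;R\mid\Gb,W_j).
\end{equation}
Fix $j$, write $W=W_j$, and let $\mu_W$ be the law of $V_1$ given $W$. For $V=(\Gb,\taub)$ define
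\[
\ell(V;\bb,y)=\varphi\big(y-\Phi(\bb,\Gb)-h_j\tau_j\big)\le1,\qquad
p_W(y\mid\bb)=\int\ell(V;\bb,y)\dd\mu_W(V).
\]
Then $p_W(\cdot\mid\bb_j)$ is the density of $y_j$ given $(W,\bb_j)$.
By Bayes' rule, given $W$ and $S_j=(\bb,y)$, the variable $R$ has density
\begin{equation}\label{eq:bayes}
\rho=(\rho_2,\dots,\rho_i)\longmapsto\prod_{l=2}^i\frac{\ell(\rho_l;\bb,y)}{p_W(y\mid\bb)}
\end{equation}
with respect to $\nu_W=\mu_W^{\otimes(i-1)}$.
Call $(\bb,y)$ \emph{regular} if $|y|\le r^4$ and $p_W(y\mid\bb)\ge r^{-6}$.
By Eq.~\eqref{eq:range}, $S_j$ is irregular with probability at most $2r^{-5/2}+2r^4\cdot r^{-6}\le3r^{-2}$.
Let $\kappa_W$ equal the density in Eq.~\eqref{eq:bayes} at regular points and $0$ elsewhere.
Since $\kappa_W\le r^{6K}\le e^r$, Lemma~\ref{lem:one} applies to $(\nu_W,\kappa_W)$.
Let $\mathcal B_W$ be its exceptional set.

\emph{Step 3: the exceptional set is avoided.}
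The law of $(\Gb,W)$ has density at most $1$ with respect to the product of Gaussian measure for $\Gb$ and the $\bb_l$, counting measure for $s$, and Lebesgue measure for the $y_l$.
Using Eq.~\eqref{eq:range}, $2^M\le e^{rk}$ and $(2r^4)^n\le r^{5r}\le e^{rk}$, we get
\[
\PP\{\Gb\in\mathcal B_W\}\le2r^{-3/2}+2^M(2r^4)^ne^{-3rk}\le3r^{-3/2}.
\]

\emph{Step 4: conclusion.}
Given $(\Gb,W)$, the variables $\bb_j,\zeta_j,\tau_j$ keep their original law.
Moreover, $R$ is independent of $V_1$ given $(W,S_j)$.
Hence, given $(\Gb,W)$ and $\tau_j=\pm1$, the density of $R$ is $F_{\Gb}(\cdot,\pm h_j)$ plus a nonnegative function whose integral is the conditional probability that $S_j$ is irregular.
When $\Gb\notin\mathcal B_W$ we apply Lemma~\ref{lem:hell} and Eq.~\eqref{eq:one}.
When $\Gb\in\mathcal B_W$ we bound the information by $\log2$.
Averaging gives
\[
\MI(\tau_j;R\mid\Gb,W)\le C\Lambda^2h_j^2+Cr^{-3/2}.
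\]
Substituting this into Eq.~\eqref{eq:single} and Eq.~\eqref{eq:pin} proves the lemma.
\end{proof}

We will use Lemma~\ref{lem:block} with Gaussian perturbations in place of signs.

\begin{lemma}\label{lem:mean}
In the setting of Lemma~\ref{lem:block}, replace $h_j\tau_j$ by $\sigma w_j$, where $\sigma^2\le r$ and $\wb\sim\cN(\bm0,\I_n)$ is independent of $(\Gb,s,(\bb_j,\zeta_j)_{j\le n})$. Then
\[
\EE\norm{\EE[\wb\mid\Gb,s,s']}^2\le Ck\log^2r .
\]
\end{lemma}

\begin{proof}
Condition on $|w_1|,\dots,|w_n|$, and put $h_j=\sigma|w_j|$ and $\tau_j=\mathrm{sign}(w_j)$.
The signs are independent of each other and of $(\Gb,s)$, so Pinsker's inequality gives
\[
\EE\norm{\EE[\taub\mid\Gb,s,s']}^2\le2\sum_{j=1}^n\MI(\tau_j;\Gb,s,s')\le2\,\MI(\taub;s'\mid\Gb,s).
\]
We apply Eq.~\eqref{eq:block} and remove the conditioning by Jensen's inequality:
\[
\EE\norm{\EE[\wb\mid\Gb,s,s']}^2\le Ck\log r\cdot\EE\Big[\max_jw_j^2\cdot\big(1+\norm{\wb}^2/r\big)\Big]\le Ck\log^2r.\qedhere
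\]
\end{proof}

\subsection{Analysis of the Lower Bounds}

Lemma~\ref{lem:mean} bounds the Fisher information that the algorithm collects from $r$ consecutive samples.
We compare this with the information that an accurate output requires.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $N\le c_0d^2/\log^3d$, where $c_0$ is the constant of Lemma~\ref{lem:gram}.
We will show that $NM\ge cd^3/(\varepsilon\log^3d)$.

\emph{Step 1: the hard matrix.}
Let $k=\min\{r,\lceil M/r\rceil\}$, which is at least $5\log r$, and let $\alpha=\sqrt{250\varepsilon}\le1$.
Draw independently $\Gb$ as above, $\thb$ uniform on $[-\alpha,\alpha]^r$, and $\Xb\in\RR^{r\times r}$ with independent $\cN(0,1/(9r))$ entries. Set
\begin{equation}\label{eq:hard}
\Ab=\frac1k\Gb\Gb^\top\ \oplus\ \begin{pmatrix}\I_r&\Xb\\ \Xb^\top&\I_r\end{pmatrix}\ \oplus\ \Diag(\bm1_r+\thb)\ \oplus\ \Diag(\bm1_r-\thb)\ \oplus\ \bm0_{d-5r}.
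\end{equation}
By Lemma~\ref{lem:gauss} and Chebyshev's inequality, with probability $1-o(1)$ we have
\[
\opn{\Xb}\le1,\qquad d/2\le\tr(\Ab)\le2d,\qquad\norm{\diag(\Ab)}^2\le10r,\qquad\norm{\thb}^2\ge\alpha^2r/4 .
\]
In particular, $\Ab$ is then PSD.
Let $\widehat{\thb}$ be the part of the output that estimates $\bm1_r+\thb$, minus $\bm1_r$.
Let $\vb=\widehat{\thb}/\|\widehat{\thb}\|$, or a fixed unit vector if $\widehat{\thb}=\bm0$.
If Eq.~\eqref{eq:goal} also holds, then $\|\widehat{\thb}-\thb\|^2\le10\varepsilon r\le0.16\norm{\thb}^2$, which implies $\dotprod{\vb,\thb}\ge0.9\norm{\thb}$. Thus
\begin{equation}\label{eq:succ}
\PP\{\dotprod{\vb,\thb}\ge0.9\norm{\thb}\}\ge2/3-o(1).
\end{equation}

\emph{Step 2: the second block supplies independent noise.}
Split the first $5r$ coordinates of $\ub_t$ into $\bb_t,\ab_t,\ab_t',\xb_t,\xb_t'\in\RR^r$, and put $\zb_t=[\xb_t]^2-[\xb_t']^2$. Then
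\[
y_t=\Phi(\bb_t,\Gb)+2\ab_t^\top\Xb\ab_t'+\dotprod{\zb_t,\thb}+\norm{\ab_t}^2+\norm{\ab_t'}^2+\norm{\xb_t}^2+\norm{\xb_t'}^2 .
\]
Given the directions, $(2\ab_t^\top\Xb\ab_t')_{t\le N}$ is centered Gaussian with covariance $\frac4{9r}\bm K$, where
$\bm K_{t,l}=\dotprod{\ab_t,\ab_l}\dotprod{\ab_t',\ab_l'}$.
By Lemma~\ref{lem:gram}, the event $\bm K\succeq r^2\I_N/8$ has probability at least $0.99$.
It depends only on the $\ab_t,\ab_t'$, and we condition on it for the rest of the proof.

With $\sigma^2=r/20$, the covariance is now at least $(\sigma^2+1)\I_N$.
So, without changing the joint law of $\thb$ and the samples, we can replace $2\ab_t^\top\Xb\ab_t'$ by $\sigma w_t+\zeta_t+\eta_t$.
Here the $w_t,\zeta_t$ are fresh $\cN(0,1)$ variables, and $\bm\eta$ is conditionally Gaussian with the remaining covariance.
Let $\cP$ consist of $\omega$, $\bm\eta$ and all coordinates of the directions other than the $\bb_t$. Then
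\begin{equation}\label{eq:model}
y_t=\Phi(\bb_t,\Gb)+\sigma w_t+\zeta_t+\dotprod{\zb_t,\thb}+(\text{a function of }\cP),
\end{equation}
and $\thb$, $\Gb$, $\cP$ and all the $\bb_t,w_t,\zeta_t$ are independent.

After the conditioning, the probability in Eq.~\eqref{eq:succ} is at least $0.65$.
We always have $\dotprod{\vb,\thb}\ge-\norm{\thb}$, and $\norm{\thb}/(\alpha\sqrt{r/3})\to1$ in $L^1$. Hence
\begin{equation}\label{eq:corr}
\EE\dotprod{\vb,\thb}\ge\big(0.9\cdot0.65-0.35-o(1)\big)\,\alpha\sqrt{r/3}\ge\alpha\sqrt r/10 .
\end{equation}

\emph{Step 3: the Fisher information is small.}
Cut the stream into $J=\lceil N/r\rceil\le2N/r$ blocks of at most $r$ samples.
For block $i$, let $s^{(i)}$ be the state at its end, let $\wb^{(i)}$ collect its $w_t$, and let $\Zb_i$ have its $\zb_t^\top$ as rows.
Given $(\thb,\Gb,\cP)$, the states $s^{(0)}=s_0,s^{(1)},\dots,s^{(J)}$ form a Markov chain on a finite set.
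By Eq.~\eqref{eq:model}, $\thb$ enters the $i$-th transition only through $\sigma\wb^{(i)}+\Zb_i\thb$.
Each transition probability is therefore either identically zero or a smooth positive function of $\thb$.
Differentiating the Gaussian density shows that the score is
\[
\bm\psi:=\nabla_{\thb}\log\PP\big\{s^{(1)},\dots,s^{(J)}\mid\thb,\Gb,\cP\big\}
=\sum_{i=1}^J\frac1\sigma\Zb_i^\top\,\EE\big[\wb^{(i)}\mid s^{(i-1)},s^{(i)},\thb,\Gb,\cP\big].
\]
The summands are martingale differences.
Fix $(\thb,\cP)$.
If $M\le r^2$, then $M\le rk$, and Lemma~\ref{lem:mean} applies with $s=s^{(i-1)}$ and $s'=s^{(i)}$.
It bounds the mean squared norm of the $i$-th conditional expectation by $C(M/r)\log^2r$.
If $M>r^2$, the same bound follows from $\EE\|\wb^{(i)}\|^2\le r$.

The entries of $\Zb_i$ are independent, and each has the law of $2\gamma\gamma'$ for independent $\gamma,\gamma'\sim\cN(0,1)$.
Conditioning on the factors $\gamma'$ and using the contraction principle and Lemma~\ref{lem:gauss} gives $\EE\opn{\Zb_i}^2\le Cr\log r$.
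Since $\Zb_i$ is determined by $\cP$ and $\sigma^2=r/20$, we obtain
\begin{equation}\label{eq:fisher}
\EE\norm{\bm\psi}^2\le CJ\cdot\frac Mr\log^3r\le C\,\frac{NM\log^3r}{r^2}.
\end{equation}

\emph{Step 4: the Fisher information must be large.}
We integrate by parts, as in the proof of the van Trees inequality.
Every smooth $f$ satisfies $\int_{-\alpha}^\alpha tf(t)\dd t=\frac12\int_{-\alpha}^\alpha(\alpha^2-t^2)f'(t)\dd t$.
Apply this in the variable $\theta_p$ to $\EE[v_p\mid\thb,\Gb,\cP]$, whose derivative is $\EE[v_p\psi_p\mid\thb,\Gb,\cP]$.
Summing over $p$ and using $\norm{\vb}=1$ gives
\[
\EE\dotprod{\vb,\thb}=\frac12\sum_{p=1}^r\EE\big[(\alpha^2-\theta_p^2)v_p\psi_p\big]\le\frac{\alpha^2}2\,\EE\norm{\bm\psi}.
\]
By Eq.~\eqref{eq:corr}, $\EE\norm{\bm\psi}^2\ge r/(25\alpha^2)\ge cr/\varepsilon$.
Together with Eq.~\eqref{eq:fisher}, this yields $NM\ge cr^3/(\varepsilon\log^3r)$.
\end{proof}

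\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Take $\Xb=\bm0$ in Eq.~\eqref{eq:hard}.
Since $d\ge\sigma^2+1$, the oracle noise can be written as $\sigma w_t+\zeta_t+\eta_t$ with independent Gaussian terms.
This gives Eq.~\eqref{eq:model} with no conditioning and no upper bound on $N$.
The rest of the previous proof is unchanged.
\end{proof}

\subsection{Analysis of the Upper Bound}

We need a guarantee for the noisy power method that assumes no spectral gap.
It is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:power}
Let $m\le d$, $\lambda>0$ and $L=\lceil4\log d\rceil$.
Let $\Ab$ be PSD with at most $m$ eigenvalues above $\lambda$, and let $\Ah_1,\dots,\Ah_L$ be fixed symmetric matrices with $\|\Ah_l-\Ab\|_{\rm op}\le\lambda/L$.
With probability at least $1-2d^{-2}$, a standard Gaussian $\Yb_0\in\RR^{d\times9mL}$ has the following property.
Whenever $\|\Yb-\Ah_L\cdots\Ah_1\Yb_0\|_{\rm op}\le\lambda^L$, the orthogonal projector $\Pb$ onto the range of $\Yb$ satisfies $\opn{\Ab(\I_d-\Pb)}\le5\lambda$.
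\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T=\tr(\Ab)$. We show by induction that, with probability $1-o(1)$, every stage $m$ ends with
\begin{equation}\label{eq:inv}
\norm{\Ab-\Bb}^2\le12T^2/m .
\end{equation}
The initial $\Bb=\bm0$ satisfies this with $m=1$.
Consider stage $m$, first in exact arithmetic, and put $\lambda=T/m\ge1/2$.
At most $m$ eigenvalues of $\Ab$ exceed $\lambda$.
For large $C_1$, Lemma~\ref{lem:batch} with $\beta^2=24T^2/m$ gives $\|\Ah_l-\Ab\|_{\rm op}\le\lambda/L$ for all $l\le L+1$.
These matrices are independent of the Gaussian starting matrix, so Lemma~\ref{lem:power} applies with $\Pb=\Qb\Qb^\top$.
The singular values of $\Ab(\I_d-\Pb)$ are at most $5\lambda$ and sum to at most $T$.
Hence $\norm{\Ab(\I_d-\Pb)}^2\le5T^2/m$, and
\begin{align*}
\big\|\Ab-\Pb\Ah_{L+1}\Pb\big\|^2
&=\norm{(\I_d-\Pb)\Ab}^2+\norm{\Pb\Ab(\I_d-\Pb)}^2+\big\|\Pb(\Ab-\Ah_{L+1})\Pb\big\|^2\\
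&\le\frac{10T^2}m+9mL\cdot\frac{\lambda^2}{L^2}\le\frac{11T^2}m .
\end{align*}
The failure probabilities over all stages sum to $\cO(d^{-2}\log^2d)$.

By Eq.~\eqref{eq:inv} with $m=k$, Lemma~\ref{lem:batch} and $T^2\le d\norm{\diag(\Ab)}^2$, the last batch has conditional mean squared error at most $(C/C_1)\varepsilon\norm{\diag(\Ab)}^2$.
For large $C_1$, Markov's inequality gives Eq.~\eqref{eq:goal} with $\varepsilon/2$ in place of $\varepsilon$, with probability at least $0.9$.
Summing the batch sizes gives the bound on $N$.

It remains to count bits.
The state holds the factors of $\Bb$, a constant number of thin matrices, one residual and the output sums. This is $\cO(dkL)$ numbers.
Round them to multiples of $\delta=d^{-C_2L}$, and abort if one exceeds $1/\delta$ in absolute value.
With probability $1-o(1)$, all $N\le d^4$ directions satisfy $\norm{\ub_t}^2\le2d$.
Under Eq.~\eqref{eq:inv}, every partial sum in Eq.~\eqref{eq:batch} then has norm at most $d^4$.
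So within a stage the stored numbers are at most $d^{\cO(L)}$, and rounding changes $\Yb$ by at most $\delta d^{\cO(L)}$, with constants independent of $C_2$.
For large $C_2$ there is no overflow, and this error is below $2^{-L}\le\lambda^L$, as Lemma~\ref{lem:power} allows.
With $\Pb$ defined from the computed $\Yb$, rounding changes the new $\Bb$ and the final output by at most $\delta d^{\cO(1)}$.
The slack between $11$ and $12$, and between $\varepsilon/2$ and $\varepsilon$, absorbs these errors.
Each number takes $\cO(\log^2d)$ bits, so $M=\cO(dk\log^3d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In the stated range of $N$, Theorem~\ref{thm:lower} gives $\max\{M,\lceil d\log d\rceil\}\ge cd^3/(\varepsilon N\log^3d)$.
The right side is at least $250\,d\log d$, so the maximum is $M$.

For the upper bound, let $C'\ge1$ be the constant in Eq.~\eqref{eq:upper}, and let $k$ be the least power of two that is at least $2C'd^2/(\varepsilon N)$.
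Then $C'd^2/(k\varepsilon)\le N/2$, and the lower bound on $N$ gives $C'dk\log^4d\le N/2$.
In particular $k\le d$.
The range of $N$ is empty unless $\varepsilon\ge1/d$, so Theorem~\ref{thm:upper} applies and gives the claim.
\end{proof}

\section{Conclusion}

For one pass over Gaussian quadratic forms of a PSD matrix and $\varepsilon\le1/250$, we have determined the memory needed for norm-wise diagonal estimation, up to logarithmic factors, at all sample sizes between about $d^{3/2}\varepsilon^{-1/2}$ and $d^2$.
The estimator of \citet{ye} can be improved by a polynomial factor.
At small constant accuracy, every such improvement needs polynomially more memory.

Our lower bounds leave three cases open.
With exact answers and $N$ above $d^2$, we do not know whether $NM$ must still be of order $d^3/\varepsilon$; Theorem~\ref{thm:noisy} shows this only with noise.
The proof does not cover several passes or directions that can be regenerated from a seed.
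It also does not cover the estimation of a single entry specified in advance.

\appendix

\section{Some Useful Lemmas}

The first four lemmas are known results.

\begin{lemma}[{\citealp[Section~5.3.1]{vershynin}}]\label{lem:gauss}
For a standard Gaussian $n\times m$ matrix with $n\ge m$ and for $t\ge0$, each of the events $\sigma_{\max}>\sqrt n+\sqrt m+t$ and $\sigma_{\min}<\sqrt n-\sqrt m-t$ has probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~5.62]{vershynin}}]\label{lem:cols}
Let $\bm H\in\RR^{D\times N}$, $N\le D$, have independent columns $\bm H_t$ with $\EE[\bm H_t\bm H_t^\top]=\I_D$ and $\norm{\bm H_t}^2=D$.
Let $\mu=D^{-1}\EE\max_t\sum_{l\ne t}\dotprod{\bm H_t,\bm H_l}^2$, and assume $\mu\log N\le D$.
Then $\EE\|D^{-1}\bm H^\top\bm H-\I_N\|_{\rm op}\le C\sqrt{\mu\log N/D}$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~1.4]{tropp}}]\label{lem:bern}
Let $\bm H_j$ be independent centered symmetric $d\times d$ matrices with $\opn{\bm H_j}\le b$ and $\|\sum_j\EE\bm H_j^2\|_{\rm op}\le v$.
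Then $\PP\{\|\sum_j\bm H_j\|_{\rm op}\ge t\}\le2d\exp(-t^2/(2v+2bt/3))$.
\end{lemma}

\begin{lemma}[{\citealp{bobkov}; see \citealp[Theorem~1.2]{madiman}}]\label{lem:epi}
For bounded probability densities $p_1,\dots,p_n$ on $\RR^D$,
\[
\norm{p_1*\dots*p_n}_\infty^{-2/D}\ge\frac1e\sum_{l=1}^n\norm{p_l}_\infty^{-2/D}.
\]
\end{lemma}

\begin{lemma}\label{lem:gram}
There is an absolute constant $c_0>0$ with the following property.
Let $N\le c_0d^2/\log^3d$, and let $\ab_t,\ab_t'\sim\cN(\bm0,\I_r)$, $t\le N$, be independent.
Then the matrix $\bm K_{t,l}=\dotprod{\ab_t,\ab_l}\dotprod{\ab_t',\ab_l'}$ satisfies $\bm K\succeq r^2\I_N/8$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Let hats denote normalization to unit length.
Apply Lemma~\ref{lem:cols} with $D=r^2$ and $\bm H_t=r\,\widehat{\ab}_t\otimes\widehat{\ab}_t'$.
Concentration on the sphere gives $\EE\max_{t\ne l}\langle\widehat{\ab}_t,\widehat{\ab}_l\rangle^2\le C\log r/r$, so $\mu\le CN\log^2r$.
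For small $c_0$, Markov's inequality shows that $D^{-1}\bm H^\top\bm H\succeq\I_N/2$ with probability at least $0.995$.
The matrix $\bm K$ is obtained from this one by multiplying row and column $t$ by $\norm{\ab_t}\norm{\ab_t'}$.
With probability $1-o(1)$, all these factors are at least $r/2$.
\end{proof}

\begin{lemma}\label{lem:hell}
Let $\tau$ be a uniform sign. Given $\tau=\pm1$, let $R$ have density $p_\pm=f_\pm+e_\pm$, where $f_\pm,e_\pm\ge0$. Then
$\MI(\tau;R)\le\int(\sqrt{f_+}-\sqrt{f_-})^2+\int(e_++e_-)$.
\end{lemma}

\begin{proof}
Bounding relative entropy by the $\chi^2$-divergence gives
\[
\MI(\tau;R)\le\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .
\]
By the triangle inequality for the planar vectors $(\sqrt{f_\pm},\sqrt{e_\pm})$, the last integrand is at most $(\sqrt{f_+}-\sqrt{f_-})^2+e_++e_-$.
\end{proof}

The last lemma combines the classical inequalities of Bernstein and Glaeser.

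\begin{lemma}\label{lem:band}
Let $f\ge0$ be the Fourier transform of a finite complex measure on $[-\Lambda,\Lambda]$, and let $\bar f(t)=\int f(t+x/\Lambda)\frac{\mathrm dx}{\pi(1+x^2)}$. For $h\ge0$,
\[
\big(\sqrt{f(h)}-\sqrt{f(-h)}\big)^2\le C\Lambda^2h\int_{-h}^h\bar f(t)\dd t .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\Lambda=1$. By adding a constant that tends to zero we may assume $f>0$.
Fix a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$.
Then $f=f*\chi$ and $f''=f*\chi''$.
So there is an absolute constant $C'$ such that $f(t+x)$ and $|f''(t+x)|$ are at most $C'\bar f(t)$ for $|x|\le1$.
For these $x$, Taylor's formula gives $0\le f(t)+xf'(t)+C'\bar f(t)x^2$.
Choosing $x=\pm(f(t)/(C'\bar f(t)))^{1/2}$ yields $f'(t)^2\le4C'f(t)\bar f(t)$, that is, $((\sqrt f)'(t))^2\le C'\bar f(t)$.
Integrate over $[-h,h]$ and apply the Cauchy--Schwarz inequality.
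\end{proof}

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

We show that, for nearly all $\Gb$, the function $t\mapsto F_{\Gb}(\rho,t)$ has almost no frequencies above $\Lambda$.
Put $q=2r\lfloor k/(2\log r)\rfloor$, so that
\begin{equation}\label{eq:q}
\frac{rk}{2\log r}\le q\le\frac{rk}{\log r}.
\end{equation}
We write $\norm{\cdot}_{2q}$ for the $L^{2q}$ norm over the standard Gaussian matrix $\Gb$.

\subsection{Bound of the Characteristic Function}

\begin{lemma}\label{lem:char}
Let the law of $\bb$ have density at most $e^{2r}$ with respect to $\cN(\bm0,\I_r)$.
If $C_0$ is large enough, then $\big\|\EE_{\bb}\,e^{\ii\xi\Phi(\bb,\Gb)}\big\|_{2q}\le r^{-10}$ for all $|\xi|\ge\Lambda$.
\end{lemma}

\begin{proof}
Let $\bb_l,\bb_l'$, $l\le q$, be independent copies of $\bb$, and put $\Tb=\sum_{l=1}^q(\bb_l\bb_l^\top-\bb_l'\bb_l'^\top)$ and $t=\xi/k$.
Expanding the power and integrating over the $k$ columns of $\Gb$ gives
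\begin{equation}\label{eq:moment}
\big\|\EE_{\bb}\,e^{\ii\xi\Phi(\bb,\Gb)}\big\|_{2q}^{2q}
=\EE_{\Tb}\EE_{\Gb}\,e^{\ii t\,\tr(\Gb^\top\Tb\Gb)}\le\EE\det(\I_r+4t^2\Tb^2)^{-k/4}.
\end{equation}
We work in the Euclidean space of symmetric $r\times r$ matrices with the Frobenius inner product. Its dimension is $D=r(r+1)/2$.

Let $p$ be the density of the standard Wishart law with $2r$ degrees of freedom.
In the coordinates $(\bm S_{i,j})_{i\le j}$, this law has density
\[
\frac{\det(\bm S)^{(r-1)/2}e^{-\tr(\bm S)/2}}{2^{r^2}\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma(r-j/2)}\qquad(\bm S\succ\bm0),
\]
and passing to orthonormal coordinates only decreases it.
The numerator is at most $r^{r(r-1)/2}$.
Since $\Gamma(x)\ge(x/e)^{x-1}$ for $x\ge2$, the denominator is at least $(r/(2e))^{3r(r-1)/4}$.
Therefore $\norm{p}_\infty\le(C/r)^{D/2}$.
The Fourier transform of $p$ has modulus $\det(\I_r+4\bm S^2)^{-r/2}$, so Plancherel's identity gives
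\begin{equation}\label{eq:hua}
\int\det(\I_r+4\bm S^2)^{-r}\dd\bm S=(2\pi)^D\int p^2\le(C/r)^{D/2}.
\end{equation}

A sum of $2r$ independent copies of $\bb\bb^\top$ has density at most $e^{4r^2}\norm{p}_\infty\le(C/r)^{D/2}$.
Up to signs, $\Tb$ is a sum of $q/r$ independent matrices of this kind.
By Lemma~\ref{lem:epi}, the density of $\Tb$ is at most $(C/q)^{D/2}$.
Together with Eq.~\eqref{eq:hua}, this gives
\[
\EE\det(\I_r+4t^2\Tb^2)^{-r}\le\left(\frac C{qrt^2}\right)^{D/2}.
\]
By Eq.~\eqref{eq:q} and $|\xi|\ge\Lambda$, we have $qrt^2\ge C_0/2$.
Jensen's inequality with the exponent $k/(4r)\le1$ now bounds Eq.~\eqref{eq:moment} by $(2C/C_0)^{(r+1)k/16}$.
For large $C_0$, this is at most $e^{-20rk}\le r^{-20q}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
Let $\phi_{\Gb}(\rho,y,\xi)=\EE_{\bb}[\kappa(\rho\mid\bb,y)e^{\ii\xi\Phi(\bb,\Gb)}]$.
Fourier inversion for the density of $\zeta$ gives the absolutely convergent representation
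\begin{equation}\label{eq:four}
F_{\Gb}(\rho,t)=\frac1{2\pi}\int_{\RR}\int_{-r^4}^{r^4}e^{\ii\xi(t-y)-\xi^2/2}\,\phi_{\Gb}(\rho,y,\xi)\dd y\dd\xi .
\end{equation}
For every $t$, the part with $|\xi|>\Lambda$ is bounded in modulus by
\[
\eta_{\Gb}(\rho)=\frac1{2\pi}\int_{|\xi|>\Lambda}\int_{-r^4}^{r^4}e^{-\xi^2/2}\,|\phi_{\Gb}(\rho,y,\xi)|\dd y\dd\xi .
\]

Let $m(\rho,y)=\EE_{\bb}[\kappa(\rho\mid\bb,y)]$, so that $\int m(\rho,y)\dd\nu(\rho)\le1$.
If $m(\rho,y)\le e^{-r}$, then $|\phi_{\Gb}|\le e^{-r}$.
Otherwise $\kappa(\rho\mid\cdot,y)/m(\rho,y)$ is a probability density with respect to $\cN(\bm0,\I_r)$ that is at most $e^{2r}$, and Lemma~\ref{lem:char} applies.
In both cases $\norm{\phi_{\Gb}(\rho,y,\xi)}_{2q}\le r^{-10}m(\rho,y)+e^{-r}$ for $|\xi|>\Lambda$.
Minkowski's inequality gives
\[
\norm{\int\eta_{\Gb}\dd\nu}_{2q}\le r^4(r^{-10}+e^{-r})\le r^{-5}.
\]
By Markov's inequality and Eq.~\eqref{eq:q}, the set of $\Gb$ with $\int\eta_{\Gb}\dd\nu>r^{-2}$ has measure at most $r^{-6q}\le e^{-3rk}$.
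This is the exceptional set.

Fix $\Gb$ outside it.
Let $f_\rho(t)$ be the part of Eq.~\eqref{eq:four} with $|\xi|\le\Lambda$, which is real, plus the constant $\eta_{\Gb}(\rho)$. Then
\[
0\le F_{\Gb}(\rho,t)\le f_\rho(t)\le F_{\Gb}(\rho,t)+2\eta_{\Gb}(\rho).
\]
Hence, for all $t$,
\[
\int f_\rho(t)\dd\nu(\rho)\le2\qquad\text{and}\qquad\int\Big(\sqrt{f_\rho(t)}-\sqrt{F_{\Gb}(\rho,t)}\Big)^2\dd\nu(\rho)\le2r^{-2}.
\]
Lemma~\ref{lem:band} applies to each $f_\rho$.
Integrating its conclusion over $\rho$ and using the first inequality gives $\int(\sqrt{f_\rho(h)}-\sqrt{f_\rho(-h)})^2\dd\nu\le C\Lambda^2h^2$.
The second inequality and the triangle inequality in $L^2(\nu)$ now give Eq.~\eqref{eq:one}.
\end{proof}

\section{Proofs of Lemma~\ref{lem:batch} and Lemma~\ref{lem:power}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Let $\bm R=\Ab-\Bb$ and $\bm H=\frac12\Delta(\ub\ub^\top-\I_d)$.
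Since $\EE[(\ub^\top\bm R\ub)\ub\ub^\top]=\tr(\bm R)\I_d+2\bm R$ and $\ub'$ is independent of $\ub$, we have $\EE\bm H=\bm R$.
Thus $\Ah-\Ab$ is the average of $n$ independent copies of $\bm H-\EE\bm H$.

The variable $\Delta$ is a centered quadratic polynomial in Gaussians with $\EE\Delta^2=4\norm{\bm R}^2$.
Hypercontractivity gives $(\EE|\Delta|^a)^{1/a}\le2a\beta$ for $a\ge2$.
By the Cauchy--Schwarz inequality, each diagonal entry of $\bm H$ has second moment at most $C\beta^2$. This proves the first claim.

For a unit vector $\vb$, H\"older's inequality gives
\[
\vb^\top\EE[\bm H^2]\vb\le\tfrac14\,\EE\big[\Delta^2\big(\norm{\ub}^2\dotprod{\ub,\vb}^2+1\big)\big]\le Cd\beta^2 .
\]
Also $\opn{\bm H}\le C\beta d\log d$ outside an event of probability at most $d^{-10}$.
Replace $\bm H$ by $\bm0$ on that event.
This changes its mean by at most $d^{-5}(\EE\opn{\bm H}^2)^{1/2}\le C\beta d^{-4}$ and does not increase $\EE[\bm H^2]$.
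With probability at least $1-d^{-7}$, it changes none of the $n\le d^3$ terms.
Lemma~\ref{lem:bern} then shows that, with probability at least $1-d^{-2}$,
\[
\|\Ah-\Ab\|_{\rm op}\le C\beta\left(\sqrt{\frac{d\log d}n}+\frac{d\log^2d}n+d^{-4}\right).
\]
The first term dominates when $d\log^3d\le n\le d^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $\bm\Pi=\Ah_L\cdots\Ah_1$.
Each factor is a matrix of rank at most $m$ plus a matrix of spectral norm at most $2\lambda$.
Telescoping gives $\bm\Pi=\bm\Pi_1+\bm\Pi_2$ with $\mathrm{rank}(\bm\Pi_1)\le mL$ and $\opn{\bm\Pi_2}\le(2\lambda)^L$.
By Lemma~\ref{lem:gauss}, with probability at least $1-2d^{-2}$ we have $\opn{\Yb_0}\le d$ and $\|\Yb_0^\top\vb\|\ge\norm{\vb}$ for all $\vb$ in the range of $\bm\Pi_1^\top$.

Let $\zb$ be a unit vector orthogonal to the range of $\Yb$.
Then $\|\Yb_0^\top\bm\Pi^\top\zb\|\le\lambda^L$, and so
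\begin{equation}\label{eq:small}
\|\bm\Pi^\top\zb\|\le\|\Yb_0^\top\bm\Pi_1^\top\zb\|+(2\lambda)^L\le\lambda^L+(d+1)(2\lambda)^L\le(3\lambda)^L .
\end{equation}
Suppose that $\norm{\Ab\zb}>5\lambda$.
Put $\zb_0=\zb$, $\zb_l=\Ah_{L+1-l}\zb_{l-1}$ and $\gamma_l=\norm{\zb_l}/\norm{\zb_{l-1}}$, so that $\gamma_1>5\lambda-\lambda/L$.
A symmetric matrix $\bm H$ satisfies $\norm{\bm H\vb}^2\le\norm{\vb}\|\bm H^2\vb\|$.
Hence $\|\Ah_{L+1-l}\zb_l\|\ge\gamma_l\norm{\zb_l}$.
Consecutive factors differ by at most $2\lambda/L$ in spectral norm, so $\gamma_{l+1}\ge\gamma_l-2\lambda/L$.
Thus $\gamma_l>3\lambda$ for all $l\le L$, and $\|\bm\Pi^\top\zb\|=\gamma_1\cdots\gamma_L>(3\lambda)^L$.
This contradicts Eq.~\eqref{eq:small}.
\end{proof}

\end{document}
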